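# Posterior contraction in sparse generalized linear models without tail or signal-size conditions

Claude

*Autonomous unpublished manuscript*

## Summary

We consider spike-and-slab posteriors in high-dimensional generalized linear models with an arbitrary one-parameter exponential family and an arbitrary smooth increasing link, so the log-likelihood need not be concave. The contraction theorems of Jeong and Ghosal (2021) restrict both the tails of the prior and the size of the true coefficients. We show that the tail condition can be deleted for every prior. We then construct a proper prior, free of the responses and of the sparsity level $s_0$, for which the size restriction can be deleted too. Its usual and fractional posteriors contract in Bhattacharyya divergence at the rate $s_0\log(ep/s_0)$, with the same constants for every family, link, design matrix and true coefficient vector. An oracle inequality and rates for the coefficients follow. In Poisson, gamma and negative binomial regression with a symmetric small-ball design, the $\ell_2$-rate $\{s_0\log(ep/s_0)/n\}^{1/2}$ holds uniformly over coefficients of any magnitude.

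*Some key words:* Fractional posterior; Generalized linear model; Jeffreys prior; Non-canonical link; Oracle inequality; Posterior contraction rates.

## 1. Introduction

For sparse linear regression with Gaussian errors, posterior contraction is well understood. Castillo et al. (2015) showed that a Laplace slab needs no bound on the true coefficients. Gao et al. (2020) used an elliptical Laplace prior to reach the prediction rate $s_0\log(ep/s_0)$ with no condition on either the coefficients or the design. Results for generalized linear models carry more assumptions, both for penalized estimators (van de Geer, 2008; Abramovich and Grinshtein, 2016) and for posteriors (Jiang, 2007).

Our starting point is Jeong and Ghosal (2021), who treat general links and obtain the rate $s_0\log p$ under three conditions. Their Assumption 1 bounds the prior mass near the truth from below, and so limits the size of the signal. Their Assumption 2 bounds the tails of the slab. It is needed only for the usual posterior, and in Poisson regression it essentially forces $s_0\lesssim\log p$. Their recovery theorem also needs a condition of the type $s_0^2\log p=o(n)$.

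Other work relaxes some of these conditions in particular models. Atchadé (2017) and Guha and Pati (2021) avoid a size restriction by using Laplace slabs, under compatibility conditions. The former treats logistic regression, and the latter treats models whose natural parameter is clipped so that the variance is bounded. Tang and Martin (2024) and Lee et al. (2025) use data-dependent priors and fractional likelihoods. Li and Lu (2026) prove a Bernstein–von Mises theorem that covers the usual posterior and gives the oracle rate. They assume a concave log-likelihood, eigenvalue and beta-min conditions, and a lower bound on the slab density at the truth. Bounds free of the design and the signal are known for other procedures, such as $\rho$-estimators under the bounded Hellinger loss (Baraud and Chen, 2020; Chen, 2022) and sequential logistic prediction with design-dependent priors (Qian et al., 2024).

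We observe independent $Y_1,\ldots,Y_n$. When its linear predictor equals $\eta$, the response $Y_i$ has density

$$f_{i,\eta}(y)=\exp\big([y\xi(\eta)-b\{\xi(\eta)\}]/\tau_i+k(y,\tau_i)\big)\tag{1}$$

with respect to a $\sigma$-finite measure $\nu$. The dispersions $\tau_i>0$ are known, and $b''>0$ on an open interval $\Theta$. The link $h$ enters through $\xi=(h\circ b')^{-1}:\mathbb R\to\Theta$, which is continuously differentiable with $\xi'>0$. The model sets $\eta=X_i^{\mathrm T}\beta$ with $\beta\in\mathbb R^p$ and $p\ge n$. We assume nothing else about the family or the link.

Theorem 1 below removes Assumption 2 for all priors. Theorem 2 removes both assumptions for an explicit prior, replaces $\log p$ by $\log(ep/s_0)$, and allows a misspecified predictor. Both theorems use an unbounded loss that dominates the Hellinger loss. Theorem 3 carries these gains over to the coefficients and weakens the third condition. To our knowledge, no earlier posterior contraction result is uniform over all the models (1), all designs and all signals.

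The proofs rest on two facts, both consequences of monotonicity. First, a whole unbounded sparse model can be tested against the truth without a sieve. Here we combine one-sided likelihood ratio tests (Karlin and Rubin, 1956) with a counting argument. The use of Vapnik–Chervonenkis dimension in exponential family regression follows Baraud and Chen (2020). Second, on a suitable scale the model is a surface whose local volume is bounded above and below, uniformly in the location and the design. This is a local analogue, for all the models (1), of the bounds of Dowty (2014) on the total Fisher volume of a logistic model. Our prior is this volume with an exponential tilt, a device taken from Castillo et al. (2015) and Gao et al. (2020).

## 2. Setup and prior specification

### 2.1. *Notation*

The design matrix $X$ has rows $X_i^{\mathrm T}$ and largest absolute entry $\|X\|_\infty$. For $S\subset\{1,\ldots,p\}$, the submatrix with columns in $S$ is $X_S$, and its rows are $X_{S,i}^{\mathrm T}$. The support of $\beta$ is $S_\beta$, and $s_\beta=|S_\beta|$. Put

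$$\rho(s)=s\log(ep/s),\qquad\rho(0)=0.$$

On $[0,p]$ this function is increasing and $\rho(s)\ge s$. For integer $s$ we have $\sum_{j\le s}\binom pj\le e^{\rho(s)}$.

Let $f_\beta$, $\mathbb P_\beta$ and $\mathbb E_\beta$ be the joint density, law and expectation of $Y^{(n)}=(Y_1,\ldots,Y_n)$ under $\beta$. The true distribution follows (1) with a predictor vector $\eta_0\in\mathbb R^n$, and we write $f_0$, $\mathbb P_0$ and $\mathbb E_0$ for it. Whenever $\beta_0$ appears, $\eta_0=X\beta_0$ and $s_0=s_{\beta_0}$. With $\Lambda_n(\beta)=(f_\beta/f_0)(Y^{(n)})$ and $\alpha\in(0,1]$, the posterior is

$$\Pi_\alpha(d\beta\mid Y^{(n)})\propto\Lambda_n^\alpha(\beta)\,\Pi(d\beta),$$

and $\alpha=1$ gives the usual posterior.

Our loss is the Bhattacharyya divergence

$$D(\beta)=\sum_{i=1}^nd_i(X_i^{\mathrm T}\beta,\eta_{0i}),\qquad d_i(\eta,\eta')=-\log\int(f_{i,\eta}f_{i,\eta'})^{1/2}d\nu.$$

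The squared Hellinger distance for observation $i$ is $2(1-e^{-d_i})$. Hence the average squared Hellinger distance $H_n^2$ used by Jeong and Ghosal (2021) is at most $2D/n$. We write $\mathrm{TV}_i(\eta,\eta')=\frac12\int|f_{i,\eta}-f_{i,\eta'}|d\nu$, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

For $W=\mathrm{diag}(w_1,\ldots,w_n)$, the compatibility numbers are

$$\phi_1(s;W)=\inf_{1\le s_u\le s}\frac{s_u^{1/2}\|WXu\|_2}{n^{1/2}\|u\|_1},\qquad\phi_2(s;W)=\inf_{1\le s_u\le s}\frac{\|WXu\|_2}{n^{1/2}\|u\|_2}.$$

Let $W_{-I}$ be $W$ with the entries indexed by $I$ set to zero. The trimmed compatibility numbers are

$$\bar\phi_j(s;W,B)=\min\Big\{\phi_j(s;W_{-I}):\sum_{i\in I}w_i^2\le B\Big\},\qquad j=1,2.$$

The diagonal matrix $W_0$ has entries given by $w_{0i}^2=b''\{\xi(\eta_{0i})\}\xi'(\eta_{0i})^2$.

### 2.2. *Prior specification*

We study two kinds of prior. The first is the class of Jeong and Ghosal (2021). A size $s$ is drawn from a distribution $\pi_p$ on $\{0,\ldots,\bar s\}$ such that, for positive constants $A_1,\ldots,A_4$,

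$$A_1p^{-A_3}\le\pi_p(s)/\pi_p(s-1)\le A_2p^{-A_4},\qquad s=1,\ldots,\bar s.\tag{2}$$

The support $S$ is uniform given $s$, and the nonzero coefficients have a density $g_S$.

The second prior measures the linear predictor on a scale adapted to the model. We call $v_1,\ldots,v_n:\mathbb R\to\mathbb R$ an *admissible scale* with constant $\kappa\ge1$ if each $v_i$ is continuously differentiable, $v_i'>0$, $v_i(0)=0$, the interval $v_i(\mathbb R)$ has length at least one, and

$$\mathrm{TV}_i(\eta,\eta')\le|v_i(\eta)-v_i(\eta')|\le\kappa\{1+d_i(\eta,\eta')\},\qquad\eta,\eta'\in\mathbb R.\tag{3}$$

Such a scale always exists.

LEMMA 1 (UNIVERSAL SCALE). *Let $v_i(0)=0$ and $v_i'(\eta)=c_i\int|\partial_\eta f_{i,\eta}|d\nu$, where $c_i$ is the smallest number in $[1/2,\infty)$ for which $v_i(\mathbb R)$ has length at least one. In every model* (1), *this scale is admissible with $\kappa=9$.*

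Fix an admissible scale, and write $v(\eta)=\{v_1(\eta_1),\ldots,v_n(\eta_n)\}$ for $\eta\in\mathbb R^n$. Let $\mathcal S$ consist of the empty set and all $S$ for which $X_S$ has full column rank. For nonempty $S\in\mathcal S$, let $J_S$ be the measure on $\{\beta:S_\beta\subset S\}$ with Lebesgue density

$$\det\Big\{\sum_{i=1}^nv_i'(X_i^{\mathrm T}\beta)^2X_{S,i}X_{S,i}^{\mathrm T}\Big\}^{1/2},$$

and let $J_\emptyset$ be the unit mass at zero. The *volume prior* $\Pi$ is the normalization of

$$\tilde\Pi(d\beta)=e^{-\lambda\|v(X\beta)\|_\infty}\sum_{S\in\mathcal S}e^{-A\rho(|S|)}J_S(d\beta),\qquad A\ge9+\log\frac\kappa\alpha,\quad0<\lambda\le\frac\alpha{8\kappa}.\tag{4}$$

If the $v_i$ are bounded, we also allow $\lambda=0$. The measure $\tilde\Pi$ is finite by Lemma A1 in the Appendix. For the usual posterior, the scale of Lemma 1 with $A=12$ and $\lambda=1/72$ is a valid choice in every model.

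## 3. Posterior contraction rates

We begin with the denominator of the posterior. No proper prior has a uniform lower bound on its local mass over an unbounded model. The next lemma isolates the dependence on location in one term, which later cancels against the numerator.

LEMMA 2 (EVIDENCE LOWER BOUND). *For every $\beta^*\in\mathbb R^p$, with $s^*=s_{\beta^*}$, there is a statistic $T\ge0$ such that $\mathbb E_{\beta^*}e^{T/2}\le e^{30s^*}$ and, almost surely,*

$$\int(f_\beta/f_{\beta^*})^\alpha(Y^{(n)})\,d\tilde\Pi(\beta)\ge\exp\big\{-\lambda\|v(X\beta^*)\|_\infty-\lambda-(A+2)\rho(s^*)-T\big\}.$$

The numerator is controlled by a single test. It replaces the sieve and the entropy condition in the general theory of Ghosal and van der Vaart (2007).

LEMMA 3 (GLOBAL TEST). *For every $X$, $\eta_0\in\mathbb R^n$ and $t\ge0$, there is an event $\Omega_t$ with $\mathbb P_0(\Omega_t^c)\le2e^{-t}$ such that*

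$$\mathbb P_\beta(\Omega_t)\le\exp\big[\{t+5\rho(s_\beta)-D(\beta)\}/2\big]\qquad\text{for all }\beta\in\mathbb R^p.$$

The first theorem applies to arbitrary priors.

THEOREM 1 (CONTRACTION RATE, NO TAIL CONDITION). *Let $\alpha\in(0,1]$.*

(i) *For every prior distribution $\Pi$, integer $0\le m\le p$ and $E,t\ge0$,*

$$\begin{aligned}&\mathbb E_0\Pi_\alpha\big\{s_\beta>m\text{ or }D(\beta)>5\rho(m)+(2E+3t)/\alpha\mid Y^{(n)}\big\}\\&\qquad\le\mathbb P_0\Big(\int\Lambda_n^\alpha d\Pi<e^{-E}\Big)+e^E\,\Pi(s_\beta>m)+3e^{-t}.\end{aligned}$$

(ii) *Suppose that* (2) *holds, and that for a constant $K_0>0$ and sets $\Delta_n$ of vectors with $1\le s_0\le\bar s$,*

$$\inf_{\beta_0\in\Delta_n}\mathbb P_0\Big\{\int\Lambda_n^\alpha d\Pi\ge\pi_p(s_0)e^{-K_0s_0\log p}\Big\}\to1.\tag{5}$$

*Then for every $K_1>1+K_0/A_4$ there is a constant $K_2$ such that*

$$\sup_{\beta_0\in\Delta_n}\mathbb E_0\Pi_\alpha\big\{s_\beta>K_1s_0\text{ or }D(\beta)>K_2s_0\log p\mid Y^{(n)}\big\}\to0.$$

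Display (5) is the conclusion of Lemma 1 of Jeong and Ghosal (2021), which they derive from Assumption 1 and $s_0\log p=o(n)$. Their Theorem 2 therefore holds for $\alpha=1$ with Assumption 2 deleted, and in a stronger loss. Prior mass alone is known to suffice for fractional posteriors (Zhang, 2006; Bhattacharya et al., 2019). In general models it does not suffice for the usual posterior (Barron et al., 1999).

For the volume prior, hypothesis (5) is not needed either.

THEOREM 2 (CONTRACTION RATE, NO SIZE CONDITION). *Let $\alpha\in(0,1]$ and let $\Pi$ be the volume prior* (4). *The following hold for every model* (1) *and every design matrix.*

(i) *For all $\beta_0\in\mathbb R^p$ and $t\ge0$,*

$$\mathbb E_0\Pi_\alpha\Big[D(\beta)+\rho(s_\beta)>\frac4\alpha\{(A+62)\rho(s_0)+4t\}\ \Big|\ Y^{(n)}\Big]\le6e^{-t}.$$

(ii) *For all $\eta_0\in\mathbb R^n$,*

$$\alpha\,\mathbb E_0\int\{D(\beta)+\rho(s_\beta)\}\,d\Pi_\alpha(\beta\mid Y^{(n)})\le\inf_{\beta^*\in\mathbb R^p}\big\{31\,\mathrm{KL}(\mathbb P_0,\mathbb P_{\beta^*})+(4A+608)\rho(s_{\beta^*})\big\}+60.$$

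With $\alpha=1$ and $A=12$, the threshold in (i) is $296\,s_0\log(ep/s_0)+16t$. The order cannot be improved at this level of generality. In the Gaussian linear model with unit variance, $D(\beta)=\|X(\beta-\beta_0)\|_2^2/8$, whose minimax order is $\rho(s_0)$ for designs with well-behaved sparse eigenvalues (Raskutti et al., 2011). Part (ii) covers approximately sparse coefficients and wrongly chosen links.

Part (i) also bounds the effective dimension. If $x=s/s_0\ge1$, then

$$\log(ep/s_0)\le(1+\log x)\log(ep/s)\le2x^{1/2}\log(ep/s),$$

so $\rho(s)\le K\rho(s_0)$ implies $s\le4K^2s_0$. Thus, for $s_0\ge1$, both theorems give a statement of the form

$$\mathbb E_0\Pi_\alpha\big\{s_{\beta-\beta_0}>m\text{ or }D(\beta)>R\mid Y^{(n)}\big\}\le\varepsilon.\tag{6}$$

Under Theorem 1(ii), this holds with $m=(K_1+1)s_0$, $R=K_2s_0\log p$ and $\varepsilon\to0$ uniformly on $\Delta_n$. For the volume prior, taking $t=\rho(s_0)$ shows that it holds for every $\beta_0\ne0$ with

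$$K=4(A+66)/\alpha,\qquad m=(4K^2+1)s_0,\qquad R=K\rho(s_0),\qquad\varepsilon=6e^{-\rho(s_0)}.\tag{7}$$

To pass to the coefficients, choose weights $w_i\ge0$ and numbers $c_0,r_0>0$ such that

$$d_i(\eta,\eta_{0i})\ge c_0w_i^2\min\{(\eta-\eta_{0i})^2,r_0^2\},\qquad\eta\in\mathbb R,\ i=1,\ldots,n.\tag{8}$$

Section 4.2 gives explicit choices.

THEOREM 3 (RECOVERY). *Let $(m,R,\varepsilon)$ be either of the triples above, let* (8) *hold, and put $B=R/(c_0r_0^2)$. Outside a set whose expected posterior mass is at most $\varepsilon$,*

$$\|\beta-\beta_0\|_1\le\frac{(mR/c_0)^{1/2}}{n^{1/2}\bar\phi_1(m;W,B)},\qquad\|\beta-\beta_0\|_2\le\frac{(R/c_0)^{1/2}}{n^{1/2}\bar\phi_2(m;W,B)}.$$

*If in addition*

$$2Bm\|X\|_\infty^2\le n\phi_1^2(m;W),\tag{9}$$

*then $\bar\phi_j(m;W,B)\ge2^{-1/2}\phi_j(m;W)$ for $j=1,2$, and $\|WX(\beta-\beta_0)\|_2^2\le2R/c_0$ outside the same set.*

Lemma A1 of Jeong and Ghosal (2021) is the Hellinger version of (8) with $W=W_0$, and it implies (8). Their proof treats its constants as fixed, and their condition $s_0^2(\log p)\|X\|_\infty^2/\phi_1^2=o(n)$ then implies (9). So the first triple gives all three assertions of their Theorem 3 without Assumption 2. The second gives them without either assumption and with $\log(ep/s_0)$ in place of $\log p$. Condition (9) is only one way to bound the trimmed numbers, and Corollary 1 below does without it.

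## 4. Applications

### 4.1. *Examples of the prior*

*Example* 1 (*Mean absolute score*). In Lemma 1, $v_i'$ is proportional to the mean absolute value of the score. The Jeffreys prior uses the root mean square instead. In binary regression with an inverse link mapping onto $(0,1)$, $v_i$ is the success probability up to a shift, so $J_S$ is surface area on the set of probability vectors of model $S$.

*Example* 2 (*Jeffreys slab*). Let $v_i'=\xi'\{b''(\xi)/\tau_i\}^{1/2}$, so that $J_S$ is the Jeffreys measure. The first inequality in (3) follows from the Cauchy–Schwarz inequality. Write $z=|v_i(\eta)-v_i(\eta')|$. Direct calculation gives:

- $d_i=z^2/8$ for the normal and Poisson families;
- $d_i=-\log\cos(z/2)\ge z^2/8$ for the Bernoulli family;
- $d_i=r\log\cosh\{z/(2r^{1/2})\}$ for the gamma family with shape $r$ and the negative binomial family with size $r$.

We have $\operatorname{arccosh}(e^x)\le x+(2x)^{1/2}$ and $(8x)^{1/2}\le2(1+x)$. Hence (3) holds with $\kappa=2$ in the first three families and with $\kappa=2+2r^{-1/2}$ in the last two. The range has length at least $\pi$ whenever $\xi$ maps onto the natural parameter space.

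In binary regression with any such link, Theorem 2 thus applies with $\alpha=1$, $A=10$ and $\lambda=0$. The slab is then the ordinary Jeffreys prior, which Chen et al. (2008) studied for variable selection.

*Remark* 1 (*Normalized slabs*). Suppose that $X_S$ has full column rank whenever $|S|\le\bar s$, and fix $\lambda>0$ as in (4). Let $g_S$ be the density of $e^{-\lambda\|v(X\beta)\|_\infty}J_S(d\beta)/Z_S$, where $Z_S$ is the normalizing constant. By Lemma A1, $e^{-\lambda}\binom ns^{-1/2}\le Z_S\le(2n/\lambda)^s$.

Under (2) with $A_4>A$ and $p$ large, the weights $\pi_p(s)\binom ps^{-1}Z_S^{-1}$ are therefore at most $e^{-A\rho(s)}$. For $1\le s\le\bar s$ they are at least $p^{-Cs}$ for a constant $C$. The proof of Theorem 2(i) uses the weights only through an upper bound in the numerator and the weight of the true model in the denominator. So this member of the class of Jeong and Ghosal (2021) attains the rate $s_0\log p$ uniformly over all $\beta_0$ with $1\le s_0\le\bar s$.

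### 4.2. *Examples of generalized linear models*

By (A1) in the Appendix,

$$d_i(\eta,\eta')\ge\{\min b''\circ\xi\}\{\min\xi'\}^2(\eta-\eta')^2/(8\tau_i),\tag{10}$$

where the minima are over the interval between $\eta$ and $\eta'$. Suppose that $\log\xi'$ and $\log(b''\circ\xi)$ are $r_0^{-1}$-Lipschitz on each $[\eta_{0i}-r_0,\eta_{0i}+r_0]$. Then (10) and the monotonicity of $d_i$ give (8) with $W=W_0$ and $c_0=e^{-3}/(8\max_i\tau_i)$. Below, $\mu_i$ and $\mu_{0i}$ are the means under $\beta$ and $\beta_0$.

*Example* 3 (*Binary regression*). For every link, $D(\beta)\ge\frac12\sum_i(\mu_i-\mu_{0i})^2$. This includes links such as the cauchit, whose log-likelihood is not concave. We may take $r_0=1$ for the logit link, whatever $\beta_0$ is. For the probit link, Mills' ratio gives $r_0=(3+2\|X\beta_0\|_\infty)^{-1}$.

*Example* 4 (*Poisson regression*). For every link, $D(\beta)=\frac12\sum_i(\mu_i^{1/2}-\mu_{0i}^{1/2})^2$. Theorem 2 bounds this by a multiple of $\rho(s_0)$, however large or small the true means are. For the log link, $r_0=1$ and $w_{0i}^2=\mu_{0i}$. Theorem 1 removes the requirement $s_0\lesssim\log p$ in Remark 2 and Example 9 of Jeong and Ghosal (2021), for all of their priors.

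*Example* 5 (*Gamma and negative binomial regression with the log link*). In both models $r_0=1/2$. The weights are $w_{0i}^2=1$ and $w_{0i}^2=r\mu_{0i}/(r+\mu_{0i})$, respectively. In the gamma model, $D(\beta)=r\sum_i\log\cosh\{X_i^{\mathrm T}(\beta-\beta_0)/2\}$.

For a randomly generated design, the trimmed numbers can be bounded by the small-ball method, as used by Lecué and Mendelson (2017).

COROLLARY 1. *Let $\mathcal J$ be an interval such that $d_i(\eta,\eta')\ge c_0\min\{(\eta-\eta')^2,r_0^2\}$ for all $i$, $\eta\in\mathbb R$ and $\eta'\in\mathcal J$. Let the rows of $X$ be independent and identically distributed. For $a,q>0$, let $\mathcal B$ be the set of $\beta_0\ne0$ such that*

$$\mathrm{pr}(X_1^{\mathrm T}\beta_0\in\mathcal J,\ |X_1^{\mathrm T}u|\ge a)\ge q\qquad\text{whenever }\|u\|_2=1.$$

*There are $c,C>0$, depending only on $(\alpha,A,c_0,r_0,a,q)$, for which the following holds with probability at least $1-e^{-cn}$ over $X$. For the volume prior and all $\beta_0\in\mathcal B$ with $\rho(s_0)\le cn$,*

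$$\mathbb E_0\Pi_\alpha\Big\{\|\beta-\beta_0\|_2^2>\frac{C\rho(s_0)}n\text{ or }\|\beta-\beta_0\|_1^2>\frac{Cs_0\rho(s_0)}n\ \Big|\ Y^{(n)}\Big\}\le6e^{-\rho(s_0)}.$$

For the log link in Examples 4 and 5, we may take $\mathcal J=[0,\infty)$. If $X_1$ and $-X_1$ have the same law and $\mathrm{pr}(|X_1^{\mathrm T}u|\ge a)\ge2q$ for all unit vectors $u$, then $\mathcal B$ contains every nonzero vector. No moment of the covariates and no bound on $\beta_0$ is required.

For an arbitrary family and link with bounded dispersions, (10) allows any bounded $\mathcal J$. With standard Gaussian covariates, $\mathcal B$ then contains the nonzero points of any given $\ell_2$-ball, for suitable $\mathcal J$, $a$ and $q$.

## 5. Discussion

In sparse generalized linear models, tempering the likelihood is not needed to dispense with tail conditions, and a suitable prior needs no bound on the signal. The density in (4) contains no model-specific normalizing constant, so Metropolis–Hastings ratios between models can be evaluated directly. We make no claim about mixing times, and we have not optimized the numerical constants.

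The results have some limits. Uniformity over all signals is proved for the volume prior and its normalized version, not for arbitrary slabs. The dispersions are assumed known. Recovery of the coefficients still depends on the design and, when the link saturates, on the signal. Some such dependence is unavoidable: in binary regression, $\beta_0$ and $2\beta_0$ become indistinguishable as all the $|X_i^{\mathrm T}\beta_0|$ grow.

## Appendix: Proofs

We use two elementary properties of (1). First, $\eta\mapsto f_{i,\eta}(y)$ is unimodal, possibly monotone, because $y\theta-b(\theta)$ is concave and $\xi$ is increasing. Second, for $\theta=\xi(\eta)\le\theta'=\xi(\eta')$,

$$d_i(\eta,\eta')=\frac1{\tau_i}\Big\{\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big)\Big\}=\frac1{2\tau_i}\int_\theta^{\theta'}\min(x-\theta,\theta'-x)\,b''(x)\,dx.\tag{A1}$$

Hence $d_i$ is continuous and increases strictly when the interval $[\eta,\eta']$ is enlarged. It is also superadditive: $d_i(\eta,\eta'')\ge d_i(\eta,\eta')+d_i(\eta',\eta'')$ for $\eta\le\eta'\le\eta''$. All the laws of $Y^{(n)}$ under consideration have the same null sets.

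LEMMA A1. *Let $S\in\mathcal S$ and $s=|S|\ge1$.*

(i) *For $c>0$ and $\lambda>0$,*

$$\int e^{-cD(\beta)}dJ_S\le\binom ns\{2\kappa(1+c^{-1})\}^s,\qquad\int e^{-\lambda\|v(X\beta)\|_\infty}dJ_S\le\binom ns\,s!\,(2/\lambda)^s.$$

*If the $v_i$ are bounded, then $J_S$ is finite.*

(ii) *Let $S_{\beta^*}\subset S$ and $\epsilon_1,\ldots,\epsilon_n\in(0,1]$. The set*

$$\mathcal N=\{\beta:S_\beta\subset S,\ |v_i(X_i^{\mathrm T}\beta)-v_i(X_i^{\mathrm T}\beta^*)|\le\epsilon_i\text{ for all }i\}$$

*satisfies $J_S(\mathcal N)\ge\binom ns^{-1/2}\min_{|I|=s}\prod_{i\in I}\epsilon_i$.*

*Proof.* Identify $\{\beta:S_\beta\subset S\}$ with $\mathbb R^s$. Let $I$ range over the sets of $s$ rows for which the square submatrix $X_{I,S}$ is invertible. The map $\Phi_I(\beta)=\{v_i(X_i^{\mathrm T}\beta)\}_{i\in I}$ is a diffeomorphism onto its image, with absolute Jacobian

$$\gamma_I(\beta)=|\det X_{I,S}|\prod_{i\in I}v_i'(X_i^{\mathrm T}\beta).$$

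By the Cauchy–Binet formula, $J_S$ has density $(\sum_I\gamma_I^2)^{1/2}$. Therefore

$$\binom ns^{-1/2}\sum_I\gamma_I\le\frac{dJ_S}{d\beta}\le\sum_I\gamma_I.\tag{A2}$$

For (i), use the upper bound and substitute $z=\Phi_I(\beta)$ in each term. By (3),

$$D(\beta)\ge\sum_{i\in I}\{|z_i-v_i(\eta_{0i})|/\kappa-1\}_+,$$

and $\int_{\mathbb R}\exp\{-c(|x|/\kappa-1)_+\}dx=2\kappa(1+c^{-1})$. This gives the first bound. The second follows from $\|v(X\beta)\|_\infty\ge\|z\|_\infty$ and $\int_{\mathbb R^s}e^{-\lambda\|z\|_\infty}dz=s!(2/\lambda)^s$. If the $v_i$ are bounded, then so is the image of each $\Phi_I$, and $J_S$ is finite.

For (ii), take independent uniform variables $\zeta_i$ on $(0,1)$ and form the grids $G_i=\epsilon_i(\zeta_i+\mathbb Z)$. Let $C_i$ be a closed interval between consecutive points of $G_i$ that contains $v_i(X_i^{\mathrm T}\beta^*)$. Then $v_i^{-1}(C_i)$ is a closed interval, and $v_i$ maps its finite endpoints into $G_i$. Almost surely it is not all of $\mathbb R$, since $v_i(\mathbb R)$ has length at least $1\ge\epsilon_i$.

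The polyhedron

$$P=\{\beta\in\mathbb R^s:X_i^{\mathrm T}\beta\in v_i^{-1}(C_i)\text{ for all }i\}$$

contains $\beta^*$ and lies in $\mathcal N$. It contains no line, because $X_S$ has full column rank and so some $X_i^{\mathrm T}\beta$ takes every real value along any line. A nonempty polyhedron containing no line has a vertex, at which $s$ linearly independent constraints are active. Hence, almost surely, $\Phi_I(\mathcal N)$ meets $\prod_{i\in I}G_i$ for some $I$.

The expected number of points of $\prod_{i\in I}G_i$ in a Borel set is its Lebesgue measure divided by $\prod_{i\in I}\epsilon_i$. Taking expectations gives

$$1\le\sum_I\Big(\prod_{i\in I}\epsilon_i\Big)^{-1}\int_{\mathcal N}\gamma_I(\beta)\,d\beta.$$

The lower bound in (A2) completes the proof. □

*Proof of Lemma* 1. The integral $\int|\partial_\eta f_{i,\eta}|d\nu$ equals $\xi'(\eta)/\tau_i$ times the mean absolute deviation of $Y_i$. It is positive, and it is continuous by dominated convergence because $\Theta$ is open. The first inequality in (3) follows by integrating $\partial_\eta f_{i,\eta}$, since $c_i\ge1/2$. If $c_i>1/2$, the range of $v_i$ has length one and the second inequality is trivial.

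Let $c_i=1/2$ and $\eta<\eta'$. By unimodality, the total variation of $x\mapsto f_{i,x}(y)$ on $[\eta,\eta']$ is twice its maximum minus its two endpoint values. Fubini's theorem gives

$$v_i(\eta')-v_i(\eta)=\int\max_{\eta\le x\le\eta'}f_{i,x}\,d\nu-1,$$

where the integral is that of Shtarkov (1987).

Put $d=d_i(\eta,\eta')$, $\theta=\xi(\eta)$ and $\theta'=\xi(\eta')$. For $u\in[0,1]$, the density with natural parameter $(1-u)\theta+u\theta'$ is $f_{i,\eta}^{1-u}f_{i,\eta'}^ue^{G(u)}$, where

$$G(u)=[(1-u)b(\theta)+ub(\theta')-b\{(1-u)\theta+u\theta'\}]/\tau_i.$$

This function is concave and nonnegative, so $G(u)\le G(u)+G(1-u)\le2G(1/2)=2d$. The maximum above is thus at most $e^{2d}(f_{i,\eta}+f_{i,\eta'})$, and $v_i(\eta')-v_i(\eta)\le2e^{2d}-1$.

Now cut $[\eta,\eta']$ into consecutive pieces with divergence exactly $1/2$, except for a last piece with divergence at most $1/2$. By superadditivity there are at most $2d+1$ pieces. Applying the last bound to each gives $v_i(\eta')-v_i(\eta)\le(2e-1)(2d+1)\le9(1+d)$. □

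*Proof of Lemma* 2. The vector $X\beta^*$ is a combination of linearly independent columns indexed by a subset of $S_{\beta^*}$, and $\rho$ is increasing. We may therefore assume that $S=S_{\beta^*}\in\mathcal S$. If $S$ is empty, the atom at zero gives the claim with $T=0$. Otherwise put $s=|S|\le n$, $\epsilon=s/n$ and $\eta_i^*=X_i^{\mathrm T}\beta^*$. For $x>0$, define

$$Q_i(x)=\inf\{(f_{i,\eta}/f_{i,\eta_i^*})(Y_i):|v_i(\eta)-v_i(\eta_i^*)|\le x\}\in[0,1].$$

Consider a compact interval of such $\eta$ that contains $\eta_i^*$. By unimodality, the infimum over it is attained at an endpoint. Each endpoint $\eta$ satisfies

$$\mathbb E_{\beta^*}\{1-(f_{i,\eta}/f_{i,\eta_i^*})(Y_i)\}_+=\mathrm{TV}_i(\eta,\eta_i^*)\le x.$$

Adding over the two endpoints and using monotone convergence, we obtain

$$\mathbb E_{\beta^*}\{1-Q_i(x)\}\le2x,\qquad\mathbb P_{\beta^*}\{Q_i(x)<1/2\}\le4x.$$

Let $N_i$ be the smallest integer $j\ge0$ with $Q_i(2^{-j}\epsilon)\ge1/2$. It is almost surely finite, and $\mathbb P_{\beta^*}(N_i=j)\le2^{3-j}\epsilon$ for $j\ge1$. Set

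$$\epsilon_i=2^{-N_i}\epsilon,\qquad V_i=2^{N_i}/Q_i(\epsilon_i)\ge1,\qquad T=\sum_{i=1}^n\log V_i.$$

Since $x^{-1/2}\le2-x$ on $[1/2,1]$,

$$\mathbb E_{\beta^*}V_i^{1/2}\le1+2\epsilon+\sum_{j\ge1}2^{(j+1)/2}2^{3-j}\epsilon\le1+30\epsilon.$$

By independence, $\mathbb E_{\beta^*}e^{T/2}\le e^{30s}$.

For each fixed outcome, apply Lemma A1(ii) with these $\epsilon_i$. On $\mathcal N$ we have $(f_\beta/f_{\beta^*})^\alpha\ge\prod_iQ_i(\epsilon_i)$, so

$$\int_{\mathcal N}(f_\beta/f_{\beta^*})^\alpha dJ_S\ge\binom ns^{-1/2}\Big(\frac sn\Big)^s\prod_{i=1}^n2^{-N_i}Q_i(\epsilon_i)\ge e^{-2\rho(s)-T}.$$

Also $\|v(X\beta)\|_\infty\le\|v(X\beta^*)\|_\infty+1$ on $\mathcal N$. Inserting the tilt and the weight $e^{-A\rho(s)}$ proves the lemma. □

*Proof of Lemma* 3. Fix a nonempty $S\subset\{1,\ldots,p\}$, and put $s=|S|$ and $\delta=s/n$. The functions

$$l_i(\eta)=\operatorname{sgn}(\eta-\eta_{0i})\lfloor d_i(\eta,\eta_{0i})/\delta\rfloor$$

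are nondecreasing. Let $\mathcal L_S\subset\mathbb Z^n$ be the set of patterns $\{l_i(X_i^{\mathrm T}\beta)\}_{i\le n}$ with $S_\beta\subset S$.

*Step* 1: *counting the patterns.* Let $\mathcal Z_s$ be the set of vectors in $\mathbb Z^n$ with at most $s$ nonzero entries. We claim that, for every integer $m\ge0$,

$$\#\{l\in\mathcal L_S:\|l\|_1\le m\}\le\#\{l\in\mathcal Z_s:\|l\|_1\le m\}.\tag{A3}$$

Encode $l$ by the set of integer pairs

$$U(l)=\{(i,j):0<j\le l_i\text{ or }l_i\le j<0\},$$

and let $\mathcal U=\{U(l):l\in\mathcal L_S,\ \|l\|_1\le m\}$. A set $F$ is shattered by $\mathcal U$ if every subset of $F$ has the form $F\cap U$ with $U\in\mathcal U$. The lemma of Pajor (1985) states that a finite family of sets shatters at least as many sets as it has members.

A shattered set $F$ has three properties.

(a) It contains at most one pair for each $i$. For two pairs with the same $i$, either membership of one in $U(l)$ implies membership of the other, or the two memberships are incompatible.

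(b) It satisfies $\sum_{(i,j)\in F}|j|\le m$. This follows from (a), because $F$ is contained in some member of $\mathcal U$.

(c) It has at most $s$ elements. Otherwise there is a nontrivial relation $\sum_{(i,j)\in F}a_iX_{S,i}=0$. Membership of $(i,j)$ splits the values of the $i$th predictor into a lower and an upper half-line. By shattering, there is a $\beta$ supported in $S$ whose predictor lies in the upper half-line when $a_i>0$ and in the lower one when $a_i<0$. There is also a $\beta'$ with the opposite configuration. Then $\sum a_iX_i^{\mathrm T}(\beta-\beta')>0$, a contradiction.

So the shattered sets map injectively to the vectors counted on the right of (A3), which proves the claim. Multiply (A3) by $(1-e^{-\delta})e^{-\delta m}$ and sum over $m$. This gives

$$\sum_{l\in\mathcal L_S}e^{-\delta\|l\|_1}\le\sum_{j\le s}\binom nj\Big(\frac2{e^\delta-1}\Big)^j\le\Big(\frac{2p}s\Big)^s\sum_{j\le s}\binom pj\le e^{2\rho(s)}.\tag{A4}$$

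*Step* 2: *one test for each pattern.* For $l\in\mathcal L_S$, let $\eta_i^l$ be the unique point such that $d_i(\eta_i^l,\eta_{0i})=\delta|l_i|$ and $\eta_i^l-\eta_{0i}$ has the sign of $l_i$. It exists by continuity. It lies between $\eta_{0i}$ and $X_i^{\mathrm T}\beta$ for every $\beta$ with pattern $l$. Put

$$M_l=\prod_{i=1}^n(f_{i,\eta_i^l}/f_{i,\eta_{0i}})(Y_i),$$

so that $\mathbb E_0M_l=1$.

Fix such a $\beta$ and an index $i$. Let $\theta_0,\theta_1,\theta$ be the natural parameters at $\eta_{0i},\eta_i^l,X_i^{\mathrm T}\beta$, and let $x=(\theta_1-\theta_0)/2$. The point $\theta-x$ lies between $\theta_0$ and $\theta$, hence in $\Theta$. We have

$$\begin{aligned}\tau_i\log\mathbb E_\beta(f_{i,\eta_{0i}}/f_{i,\eta_i^l})^{1/2}(Y_i)&=b(\theta-x)-b(\theta)+\{b(\theta_1)-b(\theta_0)\}/2\\&\le b(\theta_1-x)-b(\theta_1)+\{b(\theta_1)-b(\theta_0)\}/2\\&=-\tau_i\delta|l_i|.\end{aligned}$$

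The inequality uses the convexity of $b$ and $x(\theta-\theta_1)\ge0$. By independence,

$$\mathbb E_\beta M_l^{-1/2}\le e^{-\delta\|l\|_1}.\tag{A5}$$

*Step* 3: *combining the tests.* Let $\Omega_t$ be the event that $\Lambda_n(0)\le e^{D(0)+t}$ and

$$M_l\le\exp\{\delta\|l\|_1+4\rho(s)+t\}\qquad\text{for all nonempty }S\text{ and all }l\in\mathcal L_S,$$

where $s$, $\delta$ and $M_l$ are those attached to $S$. By Markov's inequality and (A4),

$$\mathbb P_0(\Omega_t^c)\le e^{-t}+e^{-t}\sum_{s=1}^p\binom ps e^{-2\rho(s)}\le e^{-t}\sum_{s\ge0}e^{-s}\le2e^{-t}.$$

For $\beta\ne0$, take $S=S_\beta$ and let $l$ be the pattern of $\beta$. By (A5) and Markov's inequality,

$$\mathbb P_\beta(\Omega_t)\le\exp[\{t+4\rho(s)-\delta\|l\|_1\}/2].$$

The assertion follows because $\delta\|l\|_1\ge D(\beta)-n\delta\ge D(\beta)-\rho(s)$. For $\beta=0$, it follows in the same way from $\mathbb E_\beta\Lambda_n(\beta)^{-1/2}=e^{-D(\beta)}$. □

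Jensen's inequality and Lemma 3 give, for every $\beta$ and $\alpha\in(0,1]$,

$$\mathbb E_0\{1_{\Omega_t}\Lambda_n^\alpha(\beta)\}\le\mathbb P_\beta(\Omega_t)^\alpha\le\exp[\alpha\{t+5\rho(s_\beta)-D(\beta)\}/2].\tag{A6}$$

*Proof of Theorem* 1. For (i), bound the posterior probability by one on $\Omega_t^c$ and on the event that the denominator is below $e^{-E}$. On the remaining event, bound it by $e^E$ times the numerator and apply Fubini's theorem.

Since $\mathbb E_0\Lambda_n^\alpha\le1$, the set $\{s_\beta>m\}$ contributes at most $e^E\Pi(s_\beta>m)$. If $s_\beta\le m$ and $D(\beta)>5\rho(m)+(2E+3t)/\alpha$, then (A6) is at most $e^{-E-t}$. These $\beta$ contribute at most $e^{-t}$, which proves (i).

For (ii), take

$$E=K_0s_0\log p-\log\pi_p(s_0),\qquad m=\min(p,\lfloor K_1s_0\rfloor),\qquad t=s_0\log p.$$

For large $p$, (2) gives $\pi_p(0)\ge1/2$, and hence $E\le(K_0+A_3+1)s_0\log p$. It also gives

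$$e^E\Pi(s_\beta>m)\le2p^{K_0s_0}(A_2p^{-A_4})^{(K_1-1)s_0},$$

which tends to zero uniformly in $s_0\ge1$ because $A_4(K_1-1)>K_0$. Finally, $\rho(m)\le K_1s_0\log(ep)$. The result follows from (i) and (5). □

*Proof of Theorem* 2. Write $L(\beta)=D(\beta)+\rho(s_\beta)$ and $a_0=\lambda\|v(\eta_0)\|_\infty$. By (3) and (4),

$$\big|\lambda\|v(X\beta)\|_\infty-a_0\big|\le\alpha\{1+D(\beta)\}/8.\tag{A7}$$

Combining (A6), (A7) and Lemma A1(i) with $c=\alpha/8$, we obtain

$$\begin{aligned}\mathbb E_0\Big(1_{\Omega_t}\int e^{\alpha L/4}\Lambda_n^\alpha\,d\tilde\Pi\Big)&\le e^{t/2+1/8-a_0}\sum_{S\in\mathcal S}e^{(11/4-A)\rho(|S|)}\int e^{-\alpha D/8}dJ_S\\&\le e^{t/2+1/8-a_0}\sum_{s=0}^n\exp\big[\{19/4+\log(18\kappa/\alpha)-A\}\rho(s)\big]\\&\le2e^{t/2-a_0}.\end{aligned}\tag{A8}$$

In the last step, the coefficient of $\rho(s)$ is at most $-1$, and $e^{1/8}\sum_{s\ge0}e^{-s}<2$.

Fix $\beta^*$, take $T$ from Lemma 2, and put $Z=T+\{-\log\Lambda_n(\beta^*)\}_+$. Lemma 2, (A7) and $\lambda\le1/8$ give

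$$\int\Lambda_n^\alpha\,d\tilde\Pi\ge\exp\{-a_0-(A+2)\rho(s^*)-D(\beta^*)/8-1/4-Z\}.\tag{A9}$$

The factor $e^{-a_0}$ cancels between (A8) and (A9). Thus, for all $x,z,t\ge0$,

$$\begin{aligned}\mathbb E_0\Pi_\alpha(L>x\mid Y^{(n)})\le{}&\mathbb P_0(Z>z)+2e^{-t}\\&+3\exp\{-\alpha x/4+(A+2)\rho(s^*)+D(\beta^*)/8+z+t/2\}.\end{aligned}\tag{A10}$$

For (i), take $\beta^*=\beta_0$, so that $Z=T$ and $D(\beta^*)=0$. With $z=60s_0+2t$, Lemma 2 gives $\mathbb P_0(Z>z)\le e^{-t}$. With $\alpha x/4=(A+62)\rho(s_0)+4t$, the last term of (A10) is at most $3e^{-t}$. This proves (i).

For (ii), write $\mathrm{KL}^*=\mathrm{KL}(\mathbb P_0,\mathbb P_{\beta^*})$. Jensen's inequality gives $D(\beta^*)\le\mathrm{KL}^*/2$ and

$$\mathbb E_0T/2-\mathrm{KL}^*\le\log\mathbb E_0\{e^{T/2}\Lambda_n(\beta^*)\}\le30s^*.$$

Moreover,

$$\mathbb E_0\{-\log\Lambda_n(\beta^*)\}_+=\mathrm{KL}^*+\mathbb E_0\{\log\Lambda_n(\beta^*)\}_+\le\mathrm{KL}^*+1.$$

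Hence $\mathbb E_0Z\le3\mathrm{KL}^*+60s^*+1$. In (A10), take $z=t$ and

$$\alpha x=(4A+8)\rho(s^*)+D(\beta^*)/2+10t.$$

The right side becomes $\mathbb P_0(Z>t)+5e^{-t}$. Integrating over $t\ge0$ yields

$$\alpha\,\mathbb E_0\int L\,d\Pi_\alpha(\beta\mid Y^{(n)})\le(4A+8)\rho(s^*)+D(\beta^*)/2+10(\mathbb E_0Z+5).$$

Substituting the bounds on $D(\beta^*)$ and $\mathbb E_0Z$, and using $s^*\le\rho(s^*)$, proves (ii). □

*Proof of Theorem* 3. By (6), it suffices to consider $u=\beta-\beta_0$ with $s_u\le m$ and $D(\beta)\le R$. Let $I=\{i:|X_i^{\mathrm T}u|>r_0\}$. By (8),

$$\sum_{i\in I}w_i^2\le B,\qquad\|W_{-I}Xu\|_2^2\le R/c_0.$$

The first two assertions follow from the definition of $\bar\phi_j$.

Now suppose that (9) holds. For any $u$ with $s_u\le m$ and any $I$ with $\sum_{i\in I}w_i^2\le B$,

$$\sum_{i\in I}w_i^2(X_i^{\mathrm T}u)^2\le B\|X\|_\infty^2\|u\|_1^2\le\frac{n\phi_1^2(m;W)\|u\|_1^2}{2m}\le\frac12\|WXu\|_2^2.$$

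So $\|WXu\|_2^2\le2\|W_{-I}Xu\|_2^2$, which gives the remaining assertions. □

*Proof of Corollary* 1. Let $s_1$ be the largest integer in $[0,p]$ with $\rho(s_1)\le cn$. We may assume that $s_1\ge1$, so that $cn\ge1$. With $K$ as in (7), put

$$c'=(4K^2+1)c,\qquad m_1=\min\{p,\lfloor(4K^2+1)s_1\rfloor\}.$$

Then $m_1\le\rho(m_1)\le c'n$. We take $c$ small enough that $c'\le1$.

Consider the sets $\{x:x^{\mathrm T}\beta_0\in\mathcal J,\ |x^{\mathrm T}u|\ge a\}$ with $s_{\beta_0},s_u\le m_1$. Each is a fixed Boolean combination of four half-spaces, possibly trivial, that involve at most $m_1$ coordinates each. Half-spaces in $\mathbb R^{m_1}$ have Vapnik–Chervonenkis dimension $m_1+1$. By Sauer's bound, the largest number $\Gamma$ of traces of these sets on $2n$ points satisfies

$$\log\Gamma\le4\Big\{\rho(m_1)+(m_1+1)\log\frac{2en}{m_1+1}\Big\}\le4n\{c'+2c'\log(e/c')\}.$$

The inequality of Vapnik and Chervonenkis (1971) states that the empirical frequencies of all the sets are within $x$ of their probabilities, except with probability at most $4\Gamma e^{-nx^2/8}$. For $x=q/2$ and small $c$, this bound is at most $e^{-cn}$.

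Outside the exceptional event, fix $\beta_0\in\mathcal B$ with $\rho(s_0)\le cn$, and let $w_i=1\{X_i^{\mathrm T}\beta_0\in\mathcal J\}$. Then (8) holds. For every unit vector $u$ with $s_u\le m_1$, at least $qn/2$ rows have $w_i=1$ and $|X_i^{\mathrm T}u|\ge a$. Trimming deletes at most $B\le Kcn/(c_0r_0^2)$ of these rows, which is at most $qn/4$ for small $c$. Therefore

$$\bar\phi_1^2(m;W,B)\ge\bar\phi_2^2(m;W,B)\ge a^2q/4,$$

and Theorem 3 with (7) gives the result. □

## References

Abramovich, F. and Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. *IEEE Transactions on Information Theory*, 62:3721–3730.

Atchadé, Y. (2017). On the contraction properties of some high-dimensional quasi-posterior distributions. *The Annals of Statistics*, 45:2248–2273.

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

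Barron, A., Schervish, M. J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics*, 27:536–561.

Bhattacharya, A., Pati, D., and Yang, Y. (2019). Bayesian fractional posteriors. *The Annals of Statistics*, 47:39–66.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *The Annals of Statistics*, 43:1986–2018.

Chen, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

Chen, M.-H., Ibrahim, J. G., and Kim, S. (2008). Properties and implementation of Jeffreys's prior in binomial regression models. *Journal of the American Statistical Association*, 103:1659–1664.

Dowty, J. G. (2014). Volumes of logistic regression models with applications to model selection. arXiv:1408.0881.

Gao, C., van der Vaart, A. W., and Zhou, H. H. (2020). A general framework for Bayes structured linear models. *The Annals of Statistics*, 48:2848–2878.

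Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics*, 35:192–223.

Guha, B. S. and Pati, D. (2021). Adaptive posterior convergence in sparse high dimensional clipped generalized linear models. arXiv:2103.08092.

Jeong, S. and Ghosal, S. (2021). Posterior contraction in sparse generalized linear models. *Biometrika*, 108:367–379.

Jiang, W. (2007). Bayesian variable selection for high dimensional generalized linear models: convergence rates of the fitted densities. *The Annals of Statistics*, 35:1487–1511.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *The Annals of Mathematical Statistics*, 27:272–299.

Lecué, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. *Journal of the European Mathematical Society*, 19:881–904.

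Lee, J., Chae, M., and Martin, R. (2025). Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.

Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, Paris.

Qian, J., Rakhlin, A., and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57:6976–6994.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, 23:175–186.

Tang, Y. and Martin, R. (2024). Empirical Bayes inference in sparse high-dimensional generalized linear models. arXiv:2303.07854.

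van de Geer, S. A. (2008). High-dimensional generalized linear models and the lasso. *The Annals of Statistics*, 36:614–645.

Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *The Annals of Statistics*, 34:2180–2210.
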